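# Learning to Plan with Participation Constraints, Given a Carrot and a Stick

Claude

*Autonomous unpublished manuscript*

## Abstract

In planning with participation constraints, a principal steers a Markov decision process (MDP) and must keep an agent willing to stay in it. Existing planning algorithms take the agent's rewards as input. We study a principal who instead learns over $T$ episodes, seeing only trajectories and quits. The finite-horizon MDP may change arbitrarily between episodes. The agent's rewards are affine in a fixed unknown vector in $\mathbb R^d$, and he best-responds exactly within each episode. We assume a *carrot*: every state has a terminating action of known positive value to the agent.

For known transitions, we give a polynomial-time algorithm with regret $O(d\log T)$. If there is also a *stick*, a known action of non-negligible cost wherever costs arise, the regret is $O(d\log\log T)$. This is optimal, and it is the rate for learning a single posted price per episode. Suppose instead that the transitions are also affine in the unknown vector and known only to the agent. With a carrot and an initial stick, the optimal regret is then $\Theta(d\log T)$, far below the $\sqrt T$ of ordinary reinforcement learning. These rates omit additive terms independent of $T$, and no bound depends on the number of states or actions. Without the carrot, regret can be exponential in $d$.

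## 1 Introduction

Zhang, Cheng, and Conitzer (2022a) introduced the following problem. A *principal* commits to a policy in an MDP, and an *agent* with his own rewards walks away as soon as staying has negative expected value. They showed how to compute a near-optimal policy when both parties' rewards are known, and raised incomplete information as a direction for future work.

Consider their ride-hailing example from the viewpoint of a new company. It does not know how drivers weigh distance, waiting time and difficult passengers. It does see when they sign off. Can it learn to plan from this signal, and how much does it lose along the way?

Three features of the problem suggest that the loss should be large.

- **Errors are expensive.** Where a constraint binds, the optimal policy leaves the agent indifferent. A slight overestimate of his utility can forfeit everything that follows.
- **Staying is ambiguous.** The agent may stay because he likes the plan, or because he intends to leave on a branch that never materializes. The rewards consistent with his staying need not form a convex set.
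- **Experiments interfere.** Changing what happens in one state changes his incentives in all earlier states.

We show that two simple instruments overcome all three. The first is a carrot, such as a parting bonus or a job offer. The second is a stick, such as a fee or a tedious test. With both, and with known transitions, learning an entire history-dependent plan has the same optimal rate as learning a posted price.

### 1.1 Our Results

Throughout, the agent's rewards are affine in an unknown vector in $\mathbb R^d$, and he best-responds exactly within each episode. The horizon is $H$, total rewards are normalized to $[-1,1]$, a carrot is worth $\gamma$, and a stick costs at least $\eta$. Our algorithms are randomized and run in time polynomial in $T$ and the input size.

- *With known transitions, carrots and sticks, the principal can achieve regret $O(d\log\log T+d\log(2d/\eta)+dH\log(2/\gamma))$ on any sequence of MDPs.*

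This is our main result (Theorem 6). The same tools give two more (Theorems 7 and 8).

- *With known transitions and carrots alone, she can achieve regret $O(d\log(dT)+dH\log(2/\gamma))$.*
- *If the transitions are also affine in the unknown vector and known only to the agent, then with carrots and a stick in the initial state she can achieve regret $O(d\log(T/\eta)+dH^2\log(2d/\gamma))$.*

In the last result, the principal learns the dynamics from the agent's decisions, which are far more informative than samples.

Theorem 9 shows that the leading terms of the first and third bounds are optimal. It also shows that the carrot cannot be dropped, and that the stick cannot be dropped when transitions are unknown. We do not know whether the second bound is tight.

### 1.2 Related Work

Zhang, Cheng, and Conitzer (2022a) give an approximation scheme for known rewards, which we use as a subroutine. Their later work gives an exact algorithm (2022b) and treats turn-taking games (2023), again with known rewards.

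Our closest technical ancestor is *contextual pricing*, which is a one-step special case of our problem. Kleinberg and Leighton (2003) showed that pricing for a buyer with a fixed unknown value has regret $\Theta(\log\log T)$. Paes Leme and Schneider (2018) extended this rate to linear valuations, and Liu, Paes Leme, and Schneider (2021) obtained $O(d\log\log T+d\log d)$. We take from the latter paper the method of tracking volumes of inflated knowledge sets at doubly exponential scales and cutting them unevenly. Our contribution is to obtain such cuts, at low cost, from an agent who solves an optimal stopping problem. Measuring utility through lotteries is classical (Becker, DeGroot, and Marschak 1964).

Learning to commit in general Stackelberg games can require exponentially many queries (Letchford, Conitzer, and Munagala 2009; Peng et al. 2019). Gan et al. (2023) obtain sublinear regret in a richer sequential principal–agent model, in which neither party knows the environment and the agent is assumed to follow the learning protocol. In principal–agent bandits (Dogan, Shen, and Aswani 2023; Liu and Ratliff 2024) and learning with abandonment (Schmit and Johari 2018), the agent reacts to current offers rather than to promises about the future.

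Reinforcement learning in constrained MDPs (Efroni, Mannor, and Pirotta 2020) and with linearly parametrized transitions (Ayoub et al. 2020) relies on samples and has regret of order $\sqrt T$. We borrow optimism and the simulation argument (Kearns and Singh 2002) from reinforcement learning.

## 2 Preliminaries

**Episodes.** A full-dimensional rational polytope $\Theta\subset\mathbb R^d$ is known, and a fixed $\theta^*\in\Theta$ is known only to the agent. In each of $T\ge4$ episodes, a possibly adaptive adversary presents a finite acyclic MDP. It has an initial state $s_{\rm init}$, one terminal state, and at most $H$ actions on any path.

For each state–action pair $e=(s,a)$, the principal is given her reward $r_P(e)$. She is also given the agent's reward $r_\theta(e)$ and the transition distribution $P_\theta(e)$ as affine functions of $\theta\in\Theta$. Transitions are *known* if $P_\theta$ does not depend on $\theta$.

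For every $\theta$, each party's absolute rewards sum to at most 1 along every path. Every nonterminal state has an action *stop*, which ends the process with zero rewards.

**Policies.** Policies may be randomized and history-dependent. We represent them by *controllers*. Each node of a controller is labeled with a state, and draws an action together with a successor node for each possible next state. Any policy is a controller whose nodes are histories. We write $u_P(\pi)$ and $u_\theta(\pi)$ for the two parties' expected utilities when $\pi$ is run to the end.

A controller is *feasible* if the agent's onward utility is nonnegative at every node. The same then holds at every history, since utility at a history is an average over nodes.

We use Theorem 4 of Zhang, Cheng, and Conitzer (2022a), which we call *the planner*. Given an acyclic MDP with known transitions and rewards, and $|r_P|\le1$, it computes a feasible policy within $\varepsilon$ of optimal in time polynomial in the input size and $1/\varepsilon$. The policy is a controller whose nodes are points on their approximate Pareto curves.

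**The agent.** The principal announces a policy at the start of each episode. In each state, before the action is drawn, the agent may *quit*, which gives both parties zero from then on. He maximizes his expected reward in the current episode under $\theta^*$, and stays when indifferent. Two consequences are immediate.

- **(F1)** If he quits, then every plan of staying now and quitting later has negative value. In particular, his expected immediate reward is negative.
- **(F2)** If the continuation $\pi$ is feasible at all later nodes, he stays exactly when $u_{\theta^*}(\pi)\ge0$, and then never quits.

**The learning problem.** Let $\mathrm{OPT}_t$ be the principal's best utility over policies feasible for $\theta^*$ in episode $t$. No other policy earns more, since quits can be replaced by stops. *Regret* is the expectation of $\sum_t\mathrm{OPT}_t$ minus the principal's total reward. She observes the trajectory and any quit, but never the agent's rewards.

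**Definition 1 (Carrots and sticks).** *Let $\gamma,\eta\in(0,1]$ be known.*

- *There are **carrots** if every nonterminal state has an action that, for all $\theta$, ends the process and gives the agent $\gamma$.*
- *There are **sticks** if for every pair $(s,a)$ the principal is told an action $\hat a$ at $s$ such that $r_{\theta^*}(s,a)<0$ implies $r_{\theta^*}(s,\hat a)\le-\eta$.*
- *There is an **initial stick** if she is told an action $\hat a$ with $r_{\theta^*}(s_{\rm init},\hat a)\le-\eta$.*

Sticks exist if each state has an action known to cost at least $\eta$. They also exist, with $\hat a=a$, if no reward lies in $(-\eta,0)$. The principal's own rewards for these actions are arbitrary.

## 3 Learning Optimal Policies from Quits

We assume carrots throughout this section. The principal maintains a polytope $K\subseteq\Theta$ containing $\theta^*$, initially $\Theta$. We first develop three tools, and then combine them for known and for unknown transitions.

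### 3.1 Cuts, Probes, and Repairs

**Measuring progress.** For $z\in(0,1)$, let $K^z=(1-z)K+z\Theta$. Then $K\subseteq K^z$, the set $K^z$ shrinks when $K$ does, and

$$z^d\operatorname{vol}\Theta\le\operatorname{vol}K^z\le\operatorname{vol}\Theta.\tag{1}$$

The *width* of an affine function is its maximum minus its minimum on $K$. We write $\Pr_z$ for the uniform distribution on $K^z$. The next lemma adapts the argument of Liu, Paes Leme, and Schneider (2021).

**Lemma 2 (Cuts).** *Let $\ell$ be affine, with width $\omega>0$ and $|\ell|\le1$ on $\Theta$. Suppose that $\Pr_z[\ell<0]\in[q/2,q]$ and $z,\delta\le q\omega/(16d)$. Replacing $K$ by a subset of $K\cap\{\ell\le\delta\}$ multiplies $\operatorname{vol}K^z$ by at most $5q/4$. Replacing it by a subset of $K\cap\{\ell\ge-\delta\}$ multiplies $\operatorname{vol}K^z$ by at most $1-q/4$.*

*Proof.* The new $K^z$ lies in $\{\ell\le\delta+z\}$ or in $\{\ell\ge-\delta-z\}$, respectively. The old $K^z$ contains the two cones joining any of its level sets of $\ell$ to a minimizer and a maximizer of $\ell$. Hence $\ell$ has density at most $d/\omega$ under $\Pr_z$. An interval of length $\delta+z$ therefore has probability at most $q/8$, which gives both claims. ∎

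**Measuring uncertainty.** In each episode, choose $\theta_0,\dots,\theta_d\in K$ such that every $\theta\in K$ equals $\theta_0+\sum_jc_j(\theta_j-\theta_0)$ with all $|c_j|\le2$. This is an approximate barycentric spanner, which can be found with polynomially many linear programs (Awerbuch and Kleinberg 2008). Define

$$D_\theta(e)=|r_\theta(e)-r_{\theta_0}(e)|+\|P_\theta(e)-P_{\theta_0}(e)\|_1,\qquad w(e)=4\sum_{j=1}^dD_{\theta_j}(e).$$

Then $D_\theta\le w/2$ for all $\theta\in K$. So the rewards $r^\pm=r_{\theta_0}\pm w/2$ satisfy $r^-\le r_\theta\le r^+$ on $K$. Carrots and stops have $w=0$.

Let $e_k$ be the $k$-th pair played from $s$ under transitions $P_{\theta_0}$, with terms after termination counted as zero. Backward induction computes

$$w_k(s)=\max_\pi\mathbb E^\pi[w(e_k)],\qquad W(s)=\max_\pi\mathbb E^\pi\Big[\sum_kw(e_k)\Big]\le\sum_{k=1}^Hw_k(s).$$

Set $\mu=\gamma/2$ and $\kappa=\mu^{H+1}/(24dH)$.

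**Bringing distant uncertainty to the present.** A *probe* is a policy that the agent never abandons, and whose value depends noticeably on what is still unknown.

**Lemma 3 (Probes).** *For every state $s$ and $k\le H$, one can compute policies $\zeta,\zeta'$ from $s$, feasible for every $\theta\in\Theta$, and an affine function $g$, with the following properties.*

1. *$g$ has width at least $H\kappa\,w_k(s)$, and $|g|\le1/2$ on $\Theta$.*
2. *If transitions are known, then $u_\theta(\zeta)-u_\theta(\zeta')=g(\theta)$.*
3. *In general, $|u_\theta(\zeta)-u_{\theta_0}(\zeta')-g(\theta)|\le\frac12\sum_{i<k}w_i(s)$ for all $\theta\in K$.*

*Proof.* Let $\pi$ attain $w_k(s)$, and choose $j$ with $\mathbb E^\pi[D_{\theta_j}(e_k)]\ge w_k(s)/(4d)$. For a set $S$ of nonterminal states, let $f_\theta(e,S)=r_\theta(e)+\gamma P_\theta(e,S)$.

Fix $e$, and write $\rho=r_{\theta_j}(e)-r_{\theta_0}(e)$ and $v=\|P_{\theta_j}(e)-P_{\theta_0}(e)\|_1$. Consider the set of states whose probability rises from $\theta_0$ to $\theta_j$, and the set whose probability falls. One of them omits the terminal state. For that set, $f_{\theta_j}-f_{\theta_0}$ equals $\rho+\mu v$ or $\rho-\mu v$. For the empty set it equals $\rho$. So some $S_e$ satisfies

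$$|f_{\theta_j}(e,S_e)-f_{\theta_0}(e,S_e)|\ge(|\rho|+\mu v)/3\ge\mu D_{\theta_j}(e)/3.$$

Split the pairs $e$ by the sign of this difference. Let $F$ be the class that contributes more to its expected absolute value at step $k$, and put

$$g(\theta)=\mu^k\,\mathbb E^\pi\big[\mathbf 1\{e_k\in F\}\,f_\theta(e_k,S_{e_k})\big],$$

where the expectation uses $P_{\theta_0}$. Then $|g(\theta_j)-g(\theta_0)|\ge\mu^{k+1}w_k(s)/(24d)$ and $|g|\le\mu$. This proves (1).

In each of its first $k$ steps, $\zeta$ plays the carrot with probability $1-\mu$ and otherwise follows $\pi$. It replaces $e_k$ by stop if $e_k\notin F$. After playing $e_k\in F$, it plays the carrot if the next state is in $S_{e_k}$ and stops otherwise. The policy $\zeta'$ is the same, except that it always replaces $e_k$ by stop.

Onward utilities after step $k$ are nonnegative. By backward induction, each earlier one is at least $(1-\mu)\gamma-\mu\ge0$. This proves feasibility, and (2) holds by construction.

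For (3), note that $u_{\theta_0}(\zeta')+g(\theta)$ is the value of $\zeta$ when the first $k-1$ steps follow $\theta_0$ and the rest follow $\theta$. Starting from $\theta$ at all steps, switch steps $1,\dots,k-1$ to $\theta_0$ in that order. Onward utilities under $\theta$ lie in $[-1,1]$, so switching step $i$ changes the value by at most $\mathbb E^\zeta[D_\theta(e_i)]\le w_i(s)/2$. ∎

**Making an optimistic plan safe.**

**Lemma 4 (Repair).** *Use transitions $P_{\theta_0}$. Given a controller $\pi$ from $s$ that is feasible for $r^+$, one can compute a controller $\sigma$ that is feasible for $r^-$. It follows $\pi$, except that it switches to the carrot with total probability at most $W(s)/\gamma$.*

*Proof.* Process the nodes backward. At a node, let $x\ge0$ be the $r^+$-value of $\pi$, let $y$ be the $r^-$-value of $\sigma$, and let $p$ be the probability of switching there or later. Write $W$ for the value of $W(\cdot)$ at the node's state. We maintain

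$$\gamma p+x-y\le W\qquad\text{and}\qquad\gamma p\le W.$$

Both hold at the terminal state. At another node, let $\bar y,\bar p$ be the values of $y,p$ if we do not switch at this node. They satisfy both inequalities by induction, because $r^+-r^-=w$ and $W\ge\mathbb E[w(e)+W(s')]$.

If $\bar y\ge0$, do not switch. Otherwise switch with the probability $\xi$ that solves $\xi\gamma+(1-\xi)\bar y=0$. Then $y=0$, and

$$\gamma p=\gamma\xi+(1-\xi)\gamma\bar p=(1-\xi)(\gamma\bar p-\bar y)\le\gamma\bar p-\bar y\le W-x.$$

This gives both inequalities. ∎

### 3.2 Doubly Logarithmic Regret with Known Transitions

Assume now that transitions are known and that there are sticks.

**Overview of Algorithm 1.** The principal follows an optimistic plan until she reaches a state where the agent might be indifferent. There she makes an *offer*, a lottery over continuations that are certainly feasible later on. By (F2), his response reveals the sign of an affine function. When uncertainty is small, the offer puts nearly all its weight on a near-optimal policy. Acceptance then costs little, and refusal removes most of the remaining volume.

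**The optimistic plan.** Let $U(s)$ be the principal's optimal utility from $s$ when the agent's rewards are $r^+$. Thus $U(s_{\rm init})\ge\mathrm{OPT}_t$. Let $\varepsilon=1/(HT)$.

Working backward, we construct policies $\pi_s$ that are feasible for $r^+$ and have $u_P(\pi_s)\ge U(s)-\varepsilon$. Let $a_s$ maximize $r_P(s,a)+\mathbb E[u_P(\pi_{s'})]$. The *greedy* policy plays $a_s$ and then $\pi_{s'}$. It earns at least $U(s)-\varepsilon$, because $U(s)\le\max_a(r_P(s,a)+\mathbb E[U(s')])$. Consequently,

$$U(s)\le r_P(s,a_s)+\mathbb E[U(s')]+\varepsilon.\tag{2}$$

If the greedy policy is feasible for $r^+$, let it be $\pi_s$. Otherwise, mix it with the planner's policy for $r^+$ so that the agent's $r^+$-value is exactly zero. Let $x(s)$ be the $r^+$-value of $\pi_s$. Note that $\pi_s$ is greedy whenever $x(s)>0$.

Let $\sigma_s$ be the repair of $\pi_s$. By Lemma 4 it is feasible for every $\theta\in K$. Since total rewards lie in $[-1,1]$,

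$$u_P(\sigma_s)\ge U(s)-\varepsilon-\frac{2W(s)}\gamma,\qquad 0\le u_\theta(\sigma_s)\le x(s)+\frac{2W(s)}\gamma\quad(\theta\in K).\tag{3}$$

**Scales.** Define

$$q_0=\tfrac12,\qquad q_1=\frac{\gamma^2\eta}{200},\qquad q_{i+1}=q_i^2\ \text{ and }\ z_i=\frac{\kappa q_i^{10}}{32d}\ \text{ for }i\ge1,\qquad z_0=z_1.$$

Let $I=O(\log\log T)$ be the least $i\ge0$ with $q_{i+1}\le1/T$. A state has *level* 0 if $W(s)>q_1^3$, and level $i\in\{1,\dots,I\}$ if $q_{i+1}^3<W(s)\le q_i^3$. Otherwise it is *settled*.

**Test states.** Let $\hat a_s$ be the stick for $a_s$, and consider $\Pr_{z_0}[r_\theta(s,\hat a_s)\le-\eta/2]$. We declare $s$ *anchored* if this probability exceeds $2/3$, and not anchored if it is below $1/2$. Either choice is allowed in between. A *test state* is an anchored state with $x(s)\le W(s)$.

**Lemma 5 (Offers).** *At a test state $s$ of level $i$, there is an offer that is feasible for every $\theta\in K$ at all later nodes, and whose value $\ell(\theta)$ to the agent satisfies the hypotheses of Lemma 2 with $q=q_i$ and $z=\delta=z_i$. If $i\ge1$, the principal's utility upon acceptance is at least $U(s)-\varepsilon-q_i^2$.*

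*Proof.* Choose $k$ with $w_k(s)\ge W(s)/H$. Lemma 3 gives two probes whose values differ by a function of width at least $\kappa W(s)$. So if a lottery plays a probe with probability $\nu$, one of the two choices makes the lottery's value have width at least $\nu\kappa W(s)/2$. We always make that choice.

Below, "the stick" means $\hat a_s$ followed by stop, and unassigned probability goes to stop. The carrot has an adjustable probability $\lambda$, which shifts $\ell$ by the constant $\lambda\gamma$. Since $\ell$ has positive width, $\Pr_{z_i}[\ell<0]$ is continuous in $\lambda$. It suffices to check the width, and to show that this probability ranges from at least $q_i$ down to zero.

*Level 0.* Play the stick with probability $\gamma/4$, the probe with probability $\gamma\eta/16$, and the carrot with probability $\lambda\in[0,1/2]$. Probe values lie in $[0,1]$. At $\lambda=0$, we have $\ell<0$ wherever $r_\theta(s,\hat a_s)\le-\eta/2$, which has probability at least $1/2$. At $\lambda=1/2$, we have $\ell\ge0$ everywhere. The width is at least $\gamma\eta\kappa q_1^3/32\ge\kappa q_1^4$, which suffices for $z_0$.

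*Level $i\ge1$.* Put $\beta=q_i^3$, $m=24\beta/(\gamma\eta)$ and $\xi=4m/\gamma$. Play

- $\sigma_s$ with probability $1-\xi$;
- the stick with probability $m$;
- the probe with probability $\beta$;
- the carrot with probability $\lambda\in[0,2m/\gamma]$.

This is a valid lottery, since $m+\beta+2m/\gamma\le\xi<1$.

If an affine function is bounded by 1 on $\Theta$, each of its values on $K^z$ is within $2z$ of a value on $K$. The stick's value is at most $-\eta/2$ somewhere on $K^{z_0}$, and it varies by at most $W(s)\le\beta$ on $K$. Throughout $K^{z_i}$ it is therefore at most $-\eta/2+2z_0+\beta+2z_i\le-\eta/4$.

Likewise, (3) and $x(s)\le W(s)\le\beta$ give $-\beta\le u_\theta(\sigma_s)\le4\beta/\gamma$ on $K^{z_i}$. On that set we obtain

$$\ell\le\frac{4\beta}\gamma+\beta-\frac{6\beta}\gamma<0\ \text{ at }\lambda=0,\qquad \ell\ge-\beta-m+2m\ge0\ \text{ at }\lambda=\frac{2m}\gamma.$$

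The width is at least $\beta\kappa W(s)/2\ge\kappa q_i^9/2$, which suffices for $z_i$. Finally, by (3), acceptance earns at least $U(s)-\varepsilon$ minus

$$\frac{2\beta}\gamma+2\xi\le\frac{194\beta}{\gamma^2\eta}\le\frac{q_i^3}{q_1}\le q_i^2.\qquad∎$$

> **Algorithm 1: One episode with known transitions.**
>
> 1. Compute $W$, the actions $a_s$, the policies $\sigma_s$, the test states and their offers.
> 2. Announce this policy: play $a_s$ in each state $s$ until the first test state. There, run $\sigma_s$ if the state is settled, and its offer otherwise.
> 3. If the agent responds to an offer with value $\ell$, intersect $K$ with $\{\ell\ge0\}$ if he stays, and with $\{\ell\le0\}$ if he quits.
> 4. If he quits at a state $s$ before any test state, intersect $K$ with $\{\theta:r_\theta(s,\hat a_s)\le-\eta\}$.

**Theorem 6.** *With known transitions, carrots and sticks, Algorithm 1 has regret*

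$$O\big(d\log\log T+d\log(2d/\eta)+dH\log(2/\gamma)\big).$$

*It has a randomized implementation with the same bound, running in time polynomial in $T$ and the input size.*

*Proof.* Step 3 keeps $\theta^*$ in $K$ by (F2). Step 4 does so by (F1) and the definition of sticks.

*Early quits are informative.* Suppose the agent is at $s$, no test state has been reached, and $x(s)>W(s)$. Let $\tau$ be the first subsequent state with $x(\tau)\le W(\tau)$, possibly the terminal state. No state $v$ before $\tau$ is a test state, and each has $x(v)>0$. So the algorithm plays $a_v$, the policy $\pi_v$ is greedy, and

$$x(v)-W(v)\le r^-(v,a_v)+\mathbb E[x(v')-W(v')].$$

Summing up to $\tau$ gives

$$0<x(s)-W(s)\le\mathbb E\sum_{v\text{ before }\tau}r_{\theta^*}(v,a_v).$$

Staying until $\tau$ thus has positive value, whatever experiment is scheduled from there on. By (F1), he stays at $s$.

A quit in Step 4 can therefore occur only at a state that is not anchored. After the update, $K^{z_0}$ lies where the stick's value is at most $-\eta+2z_0\le-\eta/2$. Its volume is multiplied by at most $2/3$.

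*Decomposing the regret.* Now let $\tau$ be the first state of the episode that is a test state, is terminal, or is one where the agent quits. Define the episode's *loss* as $U(\tau)$ minus the principal's expected reward from $\tau$ on. By (2), the episode's regret is at most its expected loss plus $H\varepsilon=1/T$.

The loss is always at most 2, and it is zero at the terminal state. At a settled test state, (3) bounds it by $\varepsilon+q_{I+1}^2\le2/T$. For an accepted offer of level $i\ge1$, it is at most $\varepsilon+q_i^2$.

*Counting.* Let $L=\ln(32d/\kappa)=O(\log d+H\log(2/\gamma))$. For $i\ge1$ we have $\ln(1/z_i)=L+10\ln(1/q_i)$ and $\ln(1/q_i)\ge2^i$. Apply Lemma 2 and (1) at each level.

- Each early quit or level-0 offer multiplies $\operatorname{vol}K^{z_0}$ by at most $7/8$. There are $O(dL+d\log(1/q_1))$ of them.
- At most $d\ln(1/z_i)/\ln(4/(5q_i))=O(d+2^{-i}dL)$ offers of level $i\ge1$ are refused. Over all levels, this is $O(dI+dL)$.
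- At most $4d\ln(1/z_i)/q_i$ offers of level $i\ge1$ are accepted. Apart from the $\varepsilon$ terms, their total loss is at most $\sum_i4dq_i\ln(1/z_i)=O(dL)$.

Adding these bounds proves the regret claim.

*Runtime.* Apart from probabilities under $\Pr_{z_i}$, everything is computed by linear programming, the planner, or backward induction on polynomial-size controllers.

Each $K^{z_i}$ contains a translate of $z_i\Theta$, and membership in it is a linear program. So it can be sampled almost uniformly in polynomial time (Dyer, Frieze, and Kannan 1991). Since $q_i>1/T$ for $i\le I$, polynomially many samples suffice to classify anchored states and to choose each $\lambda$ as an empirical quantile. We make the total failure probability at most $1/T$, which adds at most 2 to the regret.

To prevent numbers from growing across episodes, round $\ell$ in Step 3 to within $z_i/2$ on $\Theta$, and relax the cut by $z_i/2$. This keeps $\theta^*$ in $K$ and is covered by $\delta=z_i$ in Lemma 2. ∎

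### 3.3 Logarithmic Regret without Sticks

**Theorem 7.** *With known transitions and carrots, a randomized polynomial-time algorithm achieves regret $O(d\log(dT)+dH\log(2/\gamma))$.*

*Proof.* Run Algorithm 1 with $\eta=\gamma/(HT)$ and $\hat a_s=a_s$, and with two changes. Every anchored state is a test state. Before the first test state, each action is replaced by the carrot with probability $1/(HT)$.

The replacements cost at most $2/T$ per episode. An early quit occurs at a state that is not anchored, and by (F1) it implies

$$\Big(1-\frac1{HT}\Big)r_{\theta^*}(s,a_s)+\eta<0.$$

So Step 4 is valid, and it again multiplies $\operatorname{vol}K^{z_0}$ by at most $2/3$.

Since $q_1\le1/T$, every test state has level 0 or is settled. Neither case uses the inequality $x(s)\le W(s)$. The regret is therefore $O(d\log(1/z_0))$, as claimed. ∎

### 3.4 Logarithmic Regret with Unknown Transitions

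When $P_\theta$ depends on $\theta$, the value of an offer is a polynomial in $\theta$, and the agent's response no longer defines a halfspace. We handle this by probing a step whose uncertainty dwarfs that of all earlier steps. The value is then nearly affine.

**Theorem 8.** *Suppose rewards and transitions are affine in $\theta$, the agent knows $\theta^*$, and there are carrots and an initial stick. Then a randomized polynomial-time algorithm achieves regret $O(d\log(T/\eta)+dH^2\log(2d/\gamma))$.*

*Proof.* Set

$$\Lambda=\frac{128d}\kappa,\qquad t_k=\frac{\gamma}{HT}\Lambda^{k-H},\qquad\nu=\frac{\gamma\eta}{16},\qquad z=\frac{\nu\kappa t_1}{128d}.$$

Begin each episode by intersecting $K$ with $\{r_\theta(s_{\rm init},\hat a)\le-\eta\}$. Then compute $w_k=w_k(s_{\rm init})$ and $W=W(s_{\rm init})$.

*Case 1: $w_k\le t_k$ for all $k$.* Then $W\le\gamma/T$. Run the planner on $(P_{\theta_0},r^-)$ with error $1/T$ and announce its policy, stopping after any transition that it leaves unspecified.

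We have $D_{\theta^*}\le w/2$, and true onward utilities lie in $[-1,1]$. By backward induction, the agent's true onward utility at any node of any controller lies between its values under $(P_{\theta_0},r^-)$ and $(P_{\theta_0},r^+)$. So the announced policy is truly feasible, and a truly optimal policy is feasible for $(P_{\theta_0},r^+)$.

By Lemma 4, repairing that optimal policy costs the principal at most $2W/\gamma$ under $P_{\theta_0}$. Switching steps as in Lemma 3 shows that her utilities for any policy under $P_{\theta_0}$ and $P_{\theta^*}$ differ by at most $W/2$. The episode's regret is thus at most $2W/\gamma+W+1/T\le4/T$.

*Case 2: $k$ is the least index with $w_k>t_k$.* Then $\frac12\sum_{i<k}w_i\le w_k/\Lambda$. Take $\zeta,\zeta',g$ from Lemma 3. At the initial state, offer the stick with probability $\gamma/4$, the probe $\zeta$ with probability $b\nu$ for some $b\in\{0,1\}$, the carrot with probability $\lambda\in[0,1/2]$, and stop otherwise. On $K$, the offer's value is within $\delta'=\nu w_k/\Lambda$ of the affine function

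$$\ell(\theta)=\tfrac\gamma4\,r_\theta(s_{\rm init},\hat a)+b\nu\big(u_{\theta_0}(\zeta')+g(\theta)\big)+\lambda\gamma.$$

For one choice of $b$, this function has width $\omega\ge\nu\kappa w_k/2$. Then $\delta'$ and $z$ are both at most $\omega/(64d)$. Also $|\ell|\le1$ on $\Theta$.

On $K^z$, the stick's value is at most $-\eta/2$. So $\ell\le-\gamma\eta/8+3\nu/2<0$ there at $\lambda=0$, while $\ell\ge0$ at $\lambda=1/2$. Choose $\lambda$ with $\Pr_z[\ell<0]\in[1/4,1/2]$.

By (F2), the response reveals either $\ell(\theta^*)\ge-\delta'$ or $\ell(\theta^*)\le\delta'$. Cut $K$ accordingly, with additional slack $z$ for rounding. By Lemma 2 with $q=1/2$, this multiplies $\operatorname{vol}K^z$ by at most $7/8$.

By (1), Case 2 occurs $O(d\log(1/z))$ times, each with regret at most 2. This gives the stated bound. The implementation is as in Theorem 6. ∎

An unstructured MDP with $n$ states and $m$ state–action pairs fits this theorem with $d\le mn$, and fits Theorems 6 and 7 with $d\le m$.

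## 4 Lower Bounds

**Theorem 9.** *The following worst-case regret bounds hold for every randomized algorithm, with $H\le2$ and with $\gamma,\eta$ absolute constants.*

1. *With known transitions, carrots and sticks: $\Omega(d\log\log(T/d))$.*
2. *With unknown transitions, carrots and an initial stick: $\Omega(d\log(T/d))$.*
3. *With known transitions and sticks but no carrots: $\Omega(\min\{T,e^{d/8}\})$. This holds even if some optimal policy gives the agent at least $1/8$ in every nonterminal state.*
4. *With unknown transitions and carrots but no initial stick: $\Omega(\sqrt T)$.*

*Proof.* For (1) and (2), draw the coordinates of $\theta^*$ independently and devote $\lfloor T/d\rfloor$ episodes to each. It then suffices to treat $d=1$.

**(1)** Let $\theta\in[0,1]$. There is one nonterminal state. Besides stop, it has actions with (agent, principal) rewards $((\theta-2)/2,\,1)$, $(\theta/2,\,0)$ and $(1/2,\,-1/2)$. These represent selling an item at price 2, giving it away, and paying the agent 1. The first is a stick and the last is a carrot.

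A lottery that transfers the item with probability $x$ for expected net payment $y$ is accepted exactly when $x\theta\ge y$. It then earns $y/2$, and the optimum is $\theta/2$. If $x>0$ and $y/x\in[0,1]$, posting the price $y/x$ gets the same response, and revenue at least $y$ upon acceptance. Any other lottery has a predictable response and earns at most zero.

Our regret is therefore at least half that of some posted-price strategy. For uniformly random $\theta$, the latter is $\Omega(\log\log T)$ (Kleinberg and Leighton 2003).

**(2)** Let $\theta\in[1/4,3/4]$. The initial state has two *arms*, each giving the agent $1/2$. The safe arm gives the principal a known amount $c$ and terminates. The risky arm leads with probability $\theta$ to a state where she can collect 1 at no cost to the agent, and otherwise terminates. Carrots have rewards $(1/2,0)$, and the initial stick has rewards $(-1/2,0)$ and terminates.

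Draw independent uniform signs $b_1,\dots,b_J$, and let $\theta^*=\frac12+\sum_kb_k4^{-k-1}$. Phase $k$ lasts $4^k$ episodes and has $c=\frac12+\sum_{j<k}b_j4^{-j-1}$. We can fit $J=\Theta(\log T)$ phases. In phase $k$,

$$4^{-k}/6\le b_k(\theta^*-c)\le4^{-k}/3.$$

Call a policy *expensive* if it plays the arms with total probability below $1/2$. An expensive policy has regret at least $1/8$. Under any other policy the agent never quits.

Say that the algorithm *guesses* $b_k=+1$ if its average probability of the risky arm in phase $k$ is at least $1/2$, and $b_k=-1$ otherwise. A wrong guess costs at least $1/12$ in that phase. Let $R$ be the sum of the regrets of the announced policies.

Consider a modified experiment in which the observed outcomes of the risky arm are drawn with success probability $c$. The agent's responses and the formula for $R$ still use $\theta^*$. The Kullback–Leibler divergence between the two experiments is at most

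$$\sum_k4^k\,\frac{(\theta^*-c)^2}{c(1-c)}\le\sum_k\frac{4^{-k}}2\le\frac16.$$

By Pinsker's inequality, their total variation distance is below $0.3$.

In the modified experiment, fix all randomness except the signs. We can recover the signs phase by phase by simulation, given the responses to expensive policies and the set of wrong guesses. If $R\le\alpha J$, there are at most $8\alpha J$ such responses and $12\alpha J$ wrong guesses. So the number of sign vectors with $R\le\alpha J$ is at most

$$2^{8\alpha J}\sum_{i\le12\alpha J}\binom Ji.$$

For a small constant $\alpha>0$, this is $o(2^J)$. Hence $\Pr[R\le\alpha J]\le0.3+o(1)$ in the true experiment, and the regret is $\Omega(J)$.

**(3)** Draw $\theta^*$ uniformly from $\{0,1\}^d$, and use the same MDP in every episode. Besides stop, the initial state has one action. It has rewards $(-3/8,1)$ and leads to a uniformly random state $i\in[d]$. There, two terminating actions give the agent $\theta_i/2$ and $(1-\theta_i)/2$, and the principal nothing. Always choosing his preferred action gives him $1/8$ and her 1.

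A policy that plays the initial action is accepted only if it then chooses his preferred action with probability at least $3/4$. For a fixed policy, Hoeffding's inequality bounds the chance of this by $e^{-d/8}$. Until the first such acceptance, the observations do not depend on $\theta^*$. By a union bound, with probability at least $1/2$ the principal earns nothing in the first $\min\{T,\lfloor e^{d/8}/2\rfloor\}$ episodes.

**(4)** Let carrots have rewards $(1/2,0)$, and give the agent zero for every other action, so that he never quits. Two risky arms as in (2), with unknown success probabilities, form a Bernoulli bandit. Its minimax regret is $\Omega(\sqrt T)$ (Auer et al. 2002). ∎

## 5 Application: Screening with Unknown Costs

In the screening model of Zhang, Cheng, and Conitzer (2022a), a worker takes up to $N$ noisy tests. He pays a cost for each and gains 1 if accepted. Computing the optimal policy requires knowing this cost.

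Suppose instead that worker $t$ has observed features $x_t\in\mathbb R^d$ and unknown cost $\langle\theta^*,x_t\rangle\ge c_{\min}$, for a known $c_{\min}>0$. Assume that $\langle\theta,x_t\rangle\in[0,1]$ on $\Theta$, and that the principal's utility for accepting a worker lies in $[-1,1]$. Priors and pass rates are known, and may vary between workers.

This model already contains both instruments. After dividing the worker's rewards by $N+1$, acceptance is a carrot with $\gamma=1/(N+1)$, and a test is its own stick with $\eta=c_{\min}/(N+1)$. Theorem 6 gives the following, with no use of money.

**Corollary 10.** *Under these assumptions, a randomized polynomial-time algorithm screens any sequence of $T$ workers with regret $O(d\log\log T+d\log(2d/c_{\min})+dN\log(2N))$ against the optimal policies for their true costs.*

## 6 Future Directions

With known transitions and carrots alone, the optimal dependence on $T$ lies between $\log\log T$ and $\log T$, and we have not determined it. Nor have we optimized the dependence on the horizon.

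Our offers use small probabilities. Like noiseless contextual pricing, they rely on exact responses from agents who do not try to influence later episodes. It would be valuable to find the optimal rates when agents are noisy, or when one long-lived agent quits strategically to mislead the principal.
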